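# A non-anticipating functional Hungarian construction and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study couplings of the uniform sequential empirical process with the Kiefer-Müller process in which the Gaussian process up to step $k$ uses only the first $k$ observations. Rates refer to an exponential inequality with the supremum over a function class outside the probability. For Lipschitz functions on the unit square we construct such a coupling with rate $n^{-1/2}(\log n)^{3/2}$. None does better than $n^{-1/2}(\log n)^{1/2}$, even for the single function $x^2$, and this rate is exact for Hölder balls of every exponent above 1. For functions that are $\alpha$-Hölder in the sequential variable, $1/2\le\alpha<1$, with values in the Lipschitz functions of the other variable, the exact rate is $n^{-\alpha/(1+\alpha)}$.

Consider independent observations $x_1,\dots,x_n$, $n\ge2$, with the uniform law on $[0,1]$, and independent Brownian bridges $B_1,\dots,B_n$. For a bounded measurable function $f$ on the unit square put

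$$\widehat G_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\Big(f(i/n,x_i)-\int_0^1f(i/n,x)\,dx\Big),\qquad K_n(f)=\sum_{i=1}^n\int_0^1f(i/n,x)\,dB_i(x).$$

These are the functional forms of the sequential empirical process and of the discretized Kiefer-Müller process. A coupling is a joint law of the sequences $(x_i)$ and $(B_i)$, and its error is

$$Z_n(f)=\widehat G_n(f)-n^{-1/2}K_n(f).$$

We say that a sequence of couplings, one for each $n$, has *rate* $r_n$ on a class $\mathcal F$ if

$$\sup_{f\in\mathcal F}P\big(|Z_n(f)|\ge r_ny\big)\le C_1\exp(-C_2y),\qquad y\ge0,\tag{0.1}$$

with positive constants not depending on $n$. This implies $\sup_{f\in\mathcal F}\|Z_n(f)\|_2=O(r_n)$, so lower bounds in mean square are lower bounds for rates.

For indicators of rectangles, the coupling problem goes back to Komlós, Major and Tusnády [12]; see also [4]. Jähnisch and Nussbaum [9] obtained (0.1) for Lipschitz balls with $r_n=n^{-1/2}\log^7n$.

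A Hungarian construction starts from sums over the whole sample, so that already $B_1$ depends on $x_n$. We ask how far the result of [9] can be strengthened to respect the order of the observations. Call a coupling *non-anticipating* if

$$(x_i)_{i>k}\ \text{ is independent of }\ (x_i,B_i)_{i\le k}\qquad\text{for every }k<n.\tag{0.2}$$

Equivalently, $B_k$ can be generated, with extra randomization, as soon as $x_k$ has been observed.

For $0<\alpha,\beta\le1$ let

$$\mathcal H_{\alpha,\beta}=\big\{f:\ |f|\le1,\ \ |f(s,x)-f(s',x')|\le|s-s'|^\alpha+|x-x'|^\beta\big\}.$$

Up to constant factors, the class in [9] is $\mathcal H_{1,1}$.

**Theorem 1** *Let $0<\alpha,\beta\le1$ and $r_n=n^{-\alpha\beta/(\alpha+\beta)}$.*

*(a) There are non-anticipating couplings with rate $r_n(\log n)^{3/2}$ on $\mathcal H_{\alpha,\beta}$.*

*(b) Every coupling, anticipating or not, satisfies $\sup_{f\in\mathcal H_{\alpha,\beta}}\|Z_n(f)\|_2\ge cr_n$ with an absolute constant $c>0$.*

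Thus the theorem of [9] remains true under (0.2), with a smaller power of the logarithm. On each $\mathcal H_{\alpha,\beta}$ the restriction costs at most a logarithmic factor.

Our main lower bound shows that (0.2) blocks the improvements one expects on smaller classes. Write $(h\otimes g)(s,x)=h(s)g(x)$. Let $\mathcal C_\alpha$ be the set of functions $h$ on $[0,1]$ with $|h|\le1$ and $|h(s)-h(s')|\le|s-s'|^\alpha$.

**Theorem 2** *Let $g$ be bounded and measurable, and let $g(x_1)$ have a nonzero third central moment. For $n\ge n_0$, every non-anticipating coupling satisfies*

*(a) $\|Z_n(1\otimes g)\|_2\ge c\,(\log n/n)^{1/2}$;*

*(b) $\sup_{h\in\mathcal C_\alpha}\|Z_n(h\otimes g)\|_2\ge c\,n^{-\alpha/(1+\alpha)}$, if $1/2\le\alpha<1$.*

*Here $c>0$ and $n_0$ depend only on $g$ and, in (b), on $\alpha$.*

One may take $g(x)=x^2/2$, since the third central moment of $x_1^2$ is $16/945$. Hence under (0.2), Hölder exponent 1 in the sequential variable is necessary for a rate within logarithmic factors of $n^{-1/2}$, even for functions that are quadratic in $x$.

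Both bounds are attained on much larger classes. For $0<\gamma\le1$ let $\mathcal M_{\alpha,\gamma}$ consist of those $f\in\mathcal H_{\alpha,1}$ for which

$$|f(s,x)-f(s',x)-f(s,x')+f(s',x')|\le|s-s'|^\alpha|x-x'|^\gamma .$$

**Theorem 3** *Let $1/2\le\alpha\le1$ and $0<\gamma\le1$. There are non-anticipating couplings whose rate on $\mathcal M_{\alpha,\gamma}$ is*

$$n^{-\alpha/(1+\alpha)}\quad\text{if }\alpha<1,\qquad\qquad(\log n/n)^{1/2}\quad\text{if }\alpha=1.$$

*No non-anticipating couplings have a rate of smaller order.*

A Hölder ball of exponent greater than 1 on the square lies in a multiple of some $\mathcal M_{1,\gamma}$ and contains a nonzero multiple of $x^2$. Its exact non-anticipating rate is therefore $(\log n/n)^{1/2}$. For $\mathcal H_{1,1}$ itself the best power of the logarithm lies between $1/2$ and $3/2$, and we do not determine it. Nor do we determine the rate on $\mathcal M_{\alpha,\gamma}$ for $\alpha<1/2$. Our couplings depend on $n$ and on the exponents.

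Both parts of Theorem 2 are false without (0.2). For a single function, Rio [14] obtains an error $O(n^{-1/2})$ in $L^2$. For the class in (b), Grama and Nussbaum [7] obtain the rate $n^{-1/2}\log^2n$ already at $\alpha=1/2$, where the non-anticipating rate is $n^{-1/3}$. Lower bounds for unrestricted couplings, with the supremum inside, were given by Beck [2] and recently by Huang, Lin, Wang and Pang [8]. The latter also derive a lower bound of order $n^{-1/2}$ from skewness. Theorem 1(b) is a simple bump argument of the familiar kind.

Condition (0.2) is the causality constraint of optimal transport, cf. [1]. Haar expansions enter our upper bounds as in Koltchinskii [11], Rio [13] and Cattaneo and Yu [5]. In place of quantile transforms we use Skorokhod embedding, which Kiefer [10] applied to the sequential empirical process. As in Eldan, Mikulincer and Zhai [6], the embedded martingale is compared with its driving Brownian motion.

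To obtain (0.2), we let the observations wait in a binary tree of queues with controlled service speeds. Keeping a queue at length about $v$ perturbs the speed by about $1/v$. This is the trade-off between buffer size and control cost known from Berry and Gallager [3]. Waiting perturbs $f$ by about $(v/n)^\alpha$, and the two errors balance at $v=n^{\alpha/(1+\alpha)}$.

Both upper bounds follow from one result about this network. Put $A=200$ and $\|X\|_\psi=\inf\{a>0:E\exp(|X|/a)\le2\}$.

**Theorem 4** *Let $J\ge1$, and let positive numbers $\lambda_j,v_j$, $0\le j<J$, satisfy*

$$\sum_{j<J}\lambda_j^{-1}\le A^{-1},\qquad v_j\ge6A,\qquad2^jv_j^2\log n\le C_0n.\tag{0.3}$$

*Put $T_j=\sum_{l\le j}2^lv_l$. There is a non-anticipating coupling such that*

$$\|Z_n(f)\|_\psi^2\le C\Big[2^{-2J\beta}+\sum_{j<J}\Big(2^{-j\beta}\sum_{l\le j}\frac{\lambda_l}{v_l}\Big)^2+\sum_{j<J}2^{-2j\gamma}\Big(\frac{T_j}n\Big)^{2\alpha}\Big]\tag{0.4}$$

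*holds with $\gamma=0$ for all $f\in\mathcal H_{\alpha,\beta}$, and with $\beta=1$ for all $f\in\mathcal M_{\alpha,\gamma}$. The constant $C$ depends only on $\beta$ and $C_0$.*

We prove the lower bounds first. Constants $c,C$ may change from line to line.

**Proof of Theorem 2.** Adding a constant to $g$ does not change $Z_n(h\otimes g)$. After rescaling, we may therefore assume that $\xi_i=g(x_i)$ has mean 0, variance 1 and third moment $\kappa\neq0$. The variables $\eta_i=\int g\,dB_i$ are independent standard normal. Put

$$D_k=\sum_{i\le k}(\xi_i-\eta_i),\qquad d_k=ED_k^2,\qquad D(h)=\sum_{i\le n}h(i/n)(\xi_i-\eta_i)=\sqrt n\,Z_n(h\otimes g).$$

*Step 1: an inequality for one block.* For $0\le k\le n-m$ let

$$X=m^{-1/2}\sum_{k<i\le k+m}\xi_i,\qquad Y=m^{-1/2}\sum_{k<i\le k+m}\eta_i,\qquad F_{k,m}=\cos Y-E\cos Y.$$

We claim that there are $c_0>0$ and $m_0$, depending only on $g$, such that

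$$c_0\le|ED_nF_{k,m}|+3m^{-1/2}(d_k+d_{k+m}),\qquad m\ge m_0.\tag{0.5}$$

Expansion of the characteristic function gives $E\sin X=-\kappa e^{-1/2}/(6\sqrt m)+O(1/m)$, whereas $E\sin Y=0$. So $\sqrt m\,|E(\sin X-\sin Y)|\ge c_0$ for large $m$. Let $\Delta=D_{k+m}-D_k=\sqrt m(X-Y)$. Taylor's formula and $E\Delta=0$ yield

$$c_0\le|E\Delta F_{k,m}|+\frac{E\Delta^2}{2\sqrt m}.$$

For $i>k+m$, each of $\xi_i$ and $\eta_i$ is independent of $Y$, the former by (0.2). Hence $E(D_n-D_{k+m})F_{k,m}=0$. By (0.2) again, the centered variable $D_k$ is independent of $X$, so

$$|ED_kF_{k,m}|=|ED_k(\cos Y-\cos X)|\le m^{-1/2}\|D_k\|_2\|\Delta\|_2 .$$

Since $E\Delta^2\le2(d_k+d_{k+m})$, (0.5) follows.

The variables $F_{k,m}$ belonging to disjoint blocks are independent and centered, with variance at most 1. By Bessel's inequality, any family of disjoint blocks satisfies

$$\sum(ED_nF_{k,m})^2\le d_n.\tag{0.6}$$

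*Step 2: proof of (a).* Let $S_k=\eta_1+\dots+\eta_k$. Both $S_k$ and $S_k+D_k$ have variance $k$, so $d_k=-2ED_kS_k$. By (0.2) this gives

$$d_k=-2ED_nS_k.$$

Put $y_j=2^{-j/2}d_{2^j}$ for $2^j\le n$, and $z_j=2^{-j/2}ED_n(S_{2^{j+1}}-S_{2^j})$ for $2^{j+1}\le n$. Then

$$y_0\le2\sqrt{d_n},\qquad y_{j+1}=(y_j-2z_j)/\sqrt2,\qquad\sum z_j^2\le d_n,$$

the last by Bessel's inequality. The triangle inequality in $\ell^2$ gives $\sum y_j^2\le Cd_n$.

For $m_0\le2^j\le n/2$, (0.5) with $k=m=2^j$ reads

$$c_0\le|ED_nF_{2^j,2^j}|+3y_j+3\sqrt2\,y_{j+1}.$$

These blocks are disjoint. Squaring, summing over $j$ and using (0.6), we obtain $c\log n\le d_n$ for large $n$. This is (a).

*Step 3: proof of (b).* Let $\varepsilon=\sup_{h\in\mathcal C_\alpha}\|D(h)\|_2$, so that $0<d_n\le\varepsilon^2$. We first bound the average of the $d_k$.

For $1\le l\le n$ put $\omega_l=(2l-1)\pi/(2n+1)$ and $e_l(s)=\cos(\omega_l(ns-1/2))$. The vectors $(\sin\omega_lk)_{1\le k\le n}$ form an orthogonal basis of $\mathbb R^n$, each with squared length $(2n+1)/4$. Summation by parts gives

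$$\sum_{k\le n}D_k\sin\omega_lk=\frac{D(e_l)}{2\sin(\omega_l/2)}.$$

Let $w_j$ be the maximum of $ED(e_l)^2$ over $2^j\le l<2^{j+1}$, $l\le n$, attained at $l_j$. Since $\sin(\omega_l/2)\ge\omega_l/\pi$,

$$\frac1n\sum_{k\le n}d_k\le3\sum_ll^{-2}ED(e_l)^2\le3\sum_j2^{-j}w_j.$$

We have $|e_{l_j}(s)-e_{l_j}(s')|\le\min(2,\,2\pi2^j|s-s'|)$. As $\alpha<1$, every sum $\sum_j\pm2^{-j\alpha}e_{l_j}$ lies in a fixed multiple of $\mathcal C_\alpha$. Averaging over the signs shows that $\sum_j2^{-2j\alpha}w_j\le C\varepsilon^2$. Also $w_j\le4n$.

Use the first estimate for $2^j\le L:=(\sqrt n/\varepsilon)^{1/\alpha}$ and the second for $2^j>L$. As $\alpha\ge1/2$,

$$\frac1n\sum_{k\le n}d_k\le C\varepsilon^2L^{2\alpha-1}+Cn/L\le Cn(\varepsilon/\sqrt n)^{1/\alpha}.\tag{0.7}$$

Take $m=\lfloor n^{2\alpha/(1+\alpha)}\rfloor$, which lies in $[m_0,n/2]$ for large $n$. Applying (0.6) to each residue class of $k$ modulo $m$ gives $\sum_k(ED_nF_{k,m})^2\le m\varepsilon^2$. Now average (0.5) over $0\le k\le n-m$. The Cauchy-Schwarz inequality and (0.7) give

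$$c_0/2\le\varepsilon\sqrt{m/n}+Cnm^{-1/2}(\varepsilon/\sqrt n)^{1/\alpha}.$$

If $\varepsilon/\sqrt n=\theta n^{-\alpha/(1+\alpha)}$, the right side is at most $\theta+C\theta^{1/\alpha}$. Hence $\theta\ge c$. ∎

**Proof of Theorem 1(b).** Let $m=\lceil n^{\alpha/(\alpha+\beta)}\rceil$, so that $2\le m\le n$. The grid with mesh $m/n$ in $s$ and $1/(12m)$ in $x$ has at least $6n$ full cells $R$ in the square. Put

$$f_R(s,x)=\sin(\pi ns/m)\sin(24\pi mx)1_R(s,x).$$

Then $K_n(f_R)$ is centered normal with variance $1/48$, while $P(\widehat G_n(f_R)\ne0)\le1/12$. By the Cauchy-Schwarz inequality, this event carries at most half of $EK_n(f_R)^2$. So $EZ_n(f_R)^2\ge1/(96n)$.

Averaging over signs, we find $f=\sum_R\pm f_R$ with $EZ_n(f)^2\ge1/16$. This function is bounded by 1 and has Lipschitz constants $\pi n/m$ in $s$ and $24\pi m$ in $x$. Since $(n/m)^\alpha$ and $m^\beta$ are at most $2/r_n$, we have $cr_nf\in\mathcal H_{\alpha,\beta}$. ∎

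**Proof of Theorem 4.**

*Step 1: the network.* A dyadic interval $I\subset[0,1)$ has level $j$ if $|I|=2^{-j}$. Its parent is denoted by $I'$. The function $h_I$ equals $1$ on the right half of $I$, $-1$ on the left half and $0$ elsewhere.

Let $W_I$ be independent Brownian motions on $[0,n]$ with $\langle W_I\rangle_t=|I|t$, and let $(\mathcal G_t)$ be their augmented filtration. The Lévy-Ciesielski expansion defines independent Brownian bridges $B_i$ through

$$\int h_I\,dB_i=W_I(i)-W_I(i-1)\quad\text{for all }I.$$

Each interval of level less than $J$ is a server, which treats its customers in order of arrival. Customer $i$ joins the root $[0,1)$ at time $i-1$. The customer at the head of the queue at $I$ has a position $p_I$, which starts at 0 and moves according to

$$dp_I=\sigma_I\,dW_I.$$

When $p_I$ reaches $\pm1$, the customer passes to the half of $I$ on which $h_I=p_I$, and $p_I$ is reset to 0. Customers who reach level $J$ stay there.

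To define the speeds $\sigma_I$, let $N_I$ be the number of customers at $I$ and put

$$Q_I=A+1+N_I-p_I^2+b_I.$$

At the root, $b_I$ is the time since the last arrival. Elsewhere $b_I=(p_{I'}^2\pm p_{I'})/2$, with the sign of $h_{I'}$ on $I$. In both cases $-1/8\le b_I\le1$. The jumps of the last three terms cancel, so $Q_I$ is continuous. Moreover $Q_I\ge\max(A,N_I)$, and $Q_I\le A+2$ if $N_I=0$.

For $I$ of level $j$ define a target length $v=v(t)$ and a feedback function $\varphi$ by

$$\frac1{v^2}=\frac1{v_j^2}+\frac1{|I|(n-t)+36A^2},\qquad\varphi(t,q)=\min\Big\{\frac{(q-v)|q-v|}{qv^2},\ \frac1{\lambda_j}\Big\}.$$

Then $4A\le v\le v_j$, $v(n)\le6A$ and $-|I|\le(v^2)'\le0$. With $\varphi_I=\varphi(t,Q_I(t))$, set recursively

$$\sigma_I=\big(\sigma_{I'}^2\,(1-8A\varphi_I^-)_+^2+A\varphi_I^+\big)^{1/2},\tag{0.8}$$

where $\sigma_{I'}=1$ at the root. By (0.3), $\sigma_I^2\le2$. If $N_I=0$, then $Q_I\le2A\le v/2$, so $\varphi_I^-\ge1/(8A)$ and $\sigma_I=0$. Thus an empty server stands still.

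The functions $\varphi^-$ and $\sqrt{\varphi^+}$ are Lipschitz in $q\ge A$. Between arrivals and transfers, $(p_I)$ therefore solves a finite system of stochastic differential equations with bounded Lipschitz coefficients. There are at most $n(J+1)$ arrivals and transfers, so the network is well defined and adapted on $[0,n]$.

Let $i_I(t)$ be the customer at the head of the queue at $I$, with $i_I(t)=\lceil t\rceil$ if there is none. For levels $j\ge J$ put $\sigma_I=0$ and $i_I(t)=\lceil t\rceil$.

*Step 2: the observations.* Put

$$m_{i,I}(t)=\int_0^t1\{i_I=i\}\,\sigma_I\,dW_I,$$

and let $\pi_{i,t}$ be the measure with density $1+\sum_Im_{i,I}(t)h_I/|I|$. This sum telescopes along the route of customer $i$. The density is $1$ before the customer arrives, $1_I/|I|$ while it waits at $I$, and $(1_I+p_Ih_I)/|I|$ while it is served there. In particular $\pi_{i,t}$ is a probability measure. Given $\mathcal G_n$, draw the $x_i$ independently with laws $\pi_{i,n}$.

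For bounded functions $g_i$, the processes $\int g_i\,d\pi_{i,t}$ are bounded continuous martingales. Their mutual covariations vanish, because each $W_I$ moves only one customer at a time. Hence their product is a martingale. It follows that

$$\text{given }\mathcal G_t,\text{ the }x_i\text{ are independent with laws }\pi_{i,t}.\tag{0.9}$$

At $t=0$ this says that the $x_i$ are independent and uniform. At $t=k$ the laws $\pi_{i,k}$, $i>k$, are still uniform, and $B_1,\dots,B_k$ are $\mathcal G_k$-measurable. This proves (0.2).

*Step 3: the cost of the control.* For a process $H$ write

$$\|H\|_*=\Big\|\int_0^nH(t)^2dt\Big\|_\psi^{1/2}.$$

This is a norm, being the sub-Gaussian Orlicz norm of $\|H\|_{L^2[0,n]}$. Let $\rho_I=\sigma_{I'}^2$ if $\varphi_I<0$ and $\rho_I=1$ otherwise, and put $\Gamma_I=\rho_I^{1/2}|\varphi_I|$. We show that for $I$ of level $j<J$,

$$\|\Gamma_I\|_*\le C\sqrt n/v_j,\qquad\|Q_I(n)\|_\psi\le C\lambda_j\,n|I|/v_j^2.\tag{0.10}$$

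Let $u_I=\sigma_I^2-\sigma_{I'}^2$. Since $\varphi_I^-\le1/A$, (0.8) gives

$$u_I\varphi_I\ge A\Gamma_I^2,\qquad|u_I|\le16A\rho_I|\varphi_I|\le C\Gamma_I.\tag{0.11}$$

By Itô's formula and $|I'|=2|I|$,

$$dQ_I=-|I|u_I\,dt+dM_I,\qquad dM_I=(p_{I'}\pm\tfrac12)\sigma_{I'}\,dW_{I'}-2p_I\sigma_I\,dW_I.$$

At the root the first term of $dM_I$ is absent. In all cases

$$d\langle M_I\rangle\le5|I|(\sigma_{I'}^2+\sigma_I^2)\,dt\le20|I|\rho_I\,dt.$$

Consider the nonnegative potential $\Phi(t,q)=\int_{v(t)}^q\varphi(t,r)\,dr$. It satisfies

$$\partial_q^2\Phi\le16\varphi^2+4v^{-2}\ \text{ a.e.},\qquad\partial_t\Phi\le|I|\big((\varphi^+)^2+v^{-2}\big).\tag{0.12}$$

For the first bound, note that $\partial_q\varphi\le q^{-2}\le16\varphi^2$ if $q\le v/2$, and $\partial_q\varphi\le4v^{-2}$ otherwise.

For the second, if $q\le v$ then $\Phi=\int_q^v(1-r/v)^2r^{-1}dr$ increases with $v$, so $\partial_t\Phi\le0$. If $q>v$, let $q^*$ be the smaller of $q$ and the point where $\varphi$ reaches $1/\lambda_j$. Then $\varphi(t,q)\ge(q^*-2v)/v^2$, and so

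$$-\partial_v\Phi=(q^*-v)^2/v^3\le v(\varphi+1/v)^2\le2v(\varphi^2+v^{-2}).$$

Together with $0\le-2vv'\le|I|$ this proves (0.12).

Apply Itô's formula to $\Phi(t,Q_I(t))$. The discontinuity of $\partial_q^2\Phi$ is handled by mollifying in $q$, since the majorants in (0.12) are continuous. With $\Lambda=\int\varphi_I\,dM_I$ we get

$$d\Phi\le|I|\big(-(A-161)\Gamma_I^2+81v^{-2}\big)dt+d\Lambda,\qquad\tfrac12d\langle\Lambda\rangle\le10|I|\Gamma_I^2\,dt.$$

We have $\Phi(0,Q_I(0))\le\log v(0)\le C\log n$ and $|I|\int_0^nv^{-2}dt\le n|I|/v_j^2+\log(1+n)$. By (0.3), $\log n\le C_0n|I|/v_j^2$. As $A=200$, it follows that

$$\Phi(n,Q_I(n))+|I|\int_0^n\Gamma_I^2\,dt\le Cn|I|/v_j^2+\Lambda_n-\tfrac12\langle\Lambda\rangle_n.$$

The exponential martingale inequality gives $P(\Lambda_n-\frac12\langle\Lambda\rangle_n>y)\le e^{-y}$. So both terms on the left have $\psi$-norm at most $Cn|I|/v_j^2$. Finally, $\varphi(n,q)=1/\lambda_j$ for $q\ge48A$, whence $Q_I(n)\le48A+\lambda_j\Phi(n,Q_I(n))$. This proves (0.10).

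*Step 4: the delay.* Let $I$ have level $j<J$, and let $I_0\supset\dots\supset I_j=I$ be the dyadic intervals containing it. For $k-1<t<k$ put

$$\zeta_I(t)=E\Big[\max_{0\le d\le k}\Big(\frac{d|I|}2-\sum_{k-d<i\le k}1_I(x_i)\Big)\,\Big|\,\mathcal G_t\Big].$$

Since $E\exp(|I|/2-1_I(x_1))\le1$, the maximal inequality for supermartingales shows that the maximum exceeds $y$ with probability at most $e^{-y}$. By Jensen's inequality $\|\zeta_I(t)\|_\psi\le C$, and therefore

$$\|\zeta_I^{1/2}\|_*\le C\sqrt n.\tag{0.13}$$

Customers pass each server in the order of their indices. Hence no customer $i$ with $i_I(t)<i\le k$ has passed $I$ by time $t$. If $\pi_{i,t}(I)>0$ for such a customer, it is at some $I_l$, and $\pi_{i,t}(I)\le2^{l+1}|I|$. Take the $\mathcal G_t$-measurable value $d=k-i_I(t)$ in the definition of $\zeta_I$. By (0.9) and $N_{I_l}\le Q_{I_l}$,

$$0\le\lceil t\rceil-i_I(t)\le4\sum_{l\le j}2^lQ_{I_l}(t)+2^{j+1}\zeta_I(t).\tag{0.14}$$

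*Step 5: the error.* The Haar coefficients $f_I(s)=|I|^{-1}\int f(s,x)h_I(x)\,dx$ at level $j$ satisfy, in both cases of the theorem,

$$|f_I(s)|\le2^{-j\beta},\qquad|f_I(s)-f_I(s')|\le2^{-j\gamma}|s-s'|^\alpha.\tag{0.15}$$

By the definitions of $B_i$ and $\pi_{i,n}$ we have $\sqrt n\,Z_n(f)=Z'+Z''$, where

$$Z'=\sum_I\int_0^nH_I\,dW_I,\qquad H_I(t)=f_I(i_I(t)/n)\,\sigma_I(t)-f_I(\lceil t\rceil/n),$$

$$Z''=\sum_{i\le n}\Big(f(i/n,x_i)-\int f(i/n,\cdot)\,d\pi_{i,n}\Big).$$

We use the following fact for both terms. Suppose $V\ge0$ and $E\exp(\theta X-\theta^2V/2)\le1$ for all real $\theta$. Then $Ee^{\theta X}\le(Ee^{2\theta^2V})^{1/2}$ by the Cauchy-Schwarz inequality, so $\|X\|_\psi^2\le C\|V\|_\psi$.

For $Z''$, Hoeffding's lemma, applied conditionally on $\mathcal G_n$, allows

$$V=n2^{-2J\beta}+\sum_{|I|>2^{-J}}|I|^{2\beta}Q_I(n).$$

By (0.10),

$$\|Z''\|_\psi^2\le Cn\Big(2^{-2J\beta}+\sum_{j<J}2^{-2j\beta}\lambda_j/v_j^2\Big).$$

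Since $\lambda_j\ge1$, this is at most $n$ times the right side of (0.4).

For $Z'$ take $V$ to be its quadratic variation. This gives

$$\|Z'\|_\psi^2\le C\sum_I|I|\,\|H_I\|_*^2.\tag{0.16}$$

The levels $j\ge J$ contribute at most $Cn2^{-2J\beta}$. At a level $j<J$,

$$|H_I|\le2^{-j\beta}|\sigma_I-1|+\delta_I,\qquad\delta_I=|f_I(i_I(t)/n)-f_I(\lceil t\rceil/n)|.$$

By (0.11), $|\sigma_I-1|\le|\sigma_I^2-1|\le C\sum_{l\le j}\Gamma_{I_l}$. To bound $\delta_I$, put

$$U_I=\sum_{l\le j}\lambda_l\Gamma_{I_l}+\zeta_I^{1/2}/v_j,\qquad\widetilde U_I=1+\zeta_I^{1/2}+T_j^{-1}\sum_{l\le j}2^lv_l^2\Gamma_{I_l}.$$

If $U_I\ge1$, then $\delta_I\le2^{1-j\beta}U_I$ by (0.15).

If $U_I<1$, then $\varphi_{I_l}<1/\lambda_l$ for all $l\le j$, and the definition of $\varphi$ gives $Q_{I_l}\le2v_l+v_l^2\Gamma_{I_l}$. Also $2^j\zeta_I\le2^jv_j\zeta_I^{1/2}\le T_j\zeta_I^{1/2}$. The delay in (0.14) is then at most $CT_j\widetilde U_I$.

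Since $\widetilde U_I^\alpha\le\widetilde U_I$, in either case

$$|H_I|\le C2^{-j\beta}U_I+C2^{-j\gamma}(T_j/n)^\alpha\widetilde U_I.$$

By (0.10) and (0.13),

$$\|U_I\|_*\le C\sqrt n\sum_{l\le j}\lambda_l/v_l,\qquad\|\widetilde U_I\|_*\le C\sqrt n.$$

Insert these bounds into (0.16). The lengths $|I|$ at each level sum to 1, and (0.4) follows. ∎

**Proof of Theorems 1(a) and 3.** For Theorem 3 put $\beta=1$. Let $\tau=n^{\alpha/(\alpha+\beta)}$ and $J=\lceil\log_2\tau\rceil$. Then $(\tau/n)^\alpha=\tau^{-\beta}$, and $2^j<\tau\le2^J$ for $j<J$. Given numbers $\tau_j\ge\tau$, put

$$v_j=6A\Big(1+\min\big\{2^{-j}\tau_j,\ (2^{-j}n/\log n)^{1/2}\big\}\Big).$$

The last two conditions in (0.3) hold with $C_0$ depending only on $\alpha,\beta$, because $\tau\log n\le Cn$. Moreover

$$2^jv_j\le12A\tau_j,\qquad1/v_j\le2^j/\tau_j+(2^j\log n/n)^{1/2}.$$

For Theorem 1(a) choose $\tau_j=\tau$ and $\lambda_j=AJ$. Then $T_j\le CJ\tau$, and (0.4) with $\gamma=0$ gives

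$$\|Z_n(f)\|_\psi^2\le CJ^3\tau^{-2\beta}+CJ^2\,\frac{\log n}n\sum_{j<J}2^{j(1-2\beta)}.$$

The last sum is $O(1)$, $O(J)$ or $O(\tau^{1-2\beta})$ according as $\beta>1/2$, $\beta=1/2$ or $\beta<1/2$. In each case it is $O(n\tau^{-2\beta})$. Hence $\|Z_n(f)\|_\psi\le C\tau^{-\beta}(\log n)^{3/2}$, and Markov's inequality gives (0.1).

For Theorem 3 choose $\tau_j=(j+1)^3\tau$ and $\lambda_j=2A(j+1)^2$. Then $T_j\le C(j+1)^4\tau$ and

$$2^{-j}\sum_{l\le j}\frac{\lambda_l}{v_l}\le\frac C{(j+1)\tau}+C(j+1)^22^{-j/2}\Big(\frac{\log n}n\Big)^{1/2}.$$

As $\gamma>0$, both sums in (0.4) are dominated by convergent series, and

$$\sup_{f\in\mathcal M_{\alpha,\gamma}}\|Z_n(f)\|_\psi^2\le C\Big(n^{-2\alpha/(1+\alpha)}+\frac{\log n}n\Big).$$

This gives the stated rates. They cannot be improved, by Theorem 2, because $\mathcal M_{\alpha,\gamma}$ contains $h(s)x^2/2$ for every $h\in\mathcal C_\alpha$. ∎
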